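# Lower bounds for the signless $p$-Laplacian subgraph criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ge and Qin observed that $G'$ is not a subgraph of $G$ if, for some $p>1$, the largest eigenvalue of the signless $p$-Laplacian of $G'$ exceeds that of $G$. We prove that deciding whether such an exponent exists is NP-hard, already for unweighted graphs of bounded degree. For a large enough constant degree bound, every list of exponents with the full strength of the criterion on graphs with at most $n$ vertices has $2^{\Omega(n)}$ elements. Moreover, the best margin over all $p$ can be positive and as small as $2^{-2^{\Omega(n)}}$. In these results $G$ has three components. We also construct connected cospectral graphs of bounded degree whose largest eigenvalues cross $2^{\Omega(n)}$ times in any prescribed open interval of exponents. All results come from one construction, in which the positive eigenfunction approximately executes an arithmetic program.

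**Key words.** signless $p$-Laplacian, largest eigenvalue, forbidden subgraph, NP-hardness

## 1. Introduction

The eigenvalues of the graph $p$-Laplacian were introduced by Amghibech [1], and the signless version was studied in [3, 7]. Colbrook [4] recently proved that the spectrum is finite for every $p>1$, and that weighted graphs can have exponentially many eigenvalues when $p\ne2$. The largest signless eigenvalue $\lambda^{(p)}(G)$ is much better behaved. It is the $p$-th power of the $\ell^p$ operator norm of a nonnegative matrix. Such norms can be approximated efficiently [2, 15], as can spectral radii of nonnegative tensors [5]. The known hardness results for matrix $p$-norms [2, 11] use entries of both signs.

Ge and Qin [9] gave a convergent power method for $\lambda^{(p)}(G)$ and applied it to forbidden subgraphs. Their Criterion 5.2 says that $G'$ is not a subgraph of $G$ whenever the *witness set*
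$$W(G',G)=\{p>1:\lambda^{(p)}(G')>\lambda^{(p)}(G)\}$$
is nonempty. They proved that the criterion is exact when $G'$ is a star, and gave an example in which it succeeds although the linear criteria fail. In both cases it is enough to take $p$ close to $1$. One might therefore hope that a short list of exponents, or an efficient search over $p$, captures the whole criterion. The hardness of subgraph isomorphism does not rule this out, because the criterion is only a sufficient condition.

We show that no short list exists, and that no efficient search exists unless P = NP. Deciding whether $W(G',G)\neq\emptyset$ is NP-hard for graphs of bounded degree (Theorem 5.2). Every open interval of exponents contains $2^{\Omega(n)}$ disjoint nonempty witness sets of bounded-degree graphs with at most $n$ vertices, each with a doubly exponentially small margin (Theorem 5.3). Consequently, a set of exponents can replace $(1,\infty)$ in the criterion only if it is dense. In these examples $G'$ is connected, $G$ has three components, and the constants depend on the interval.

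Two further results concern connected graphs of bounded degree. The curves $p\mapsto\lambda^{(p)}$ of two such graphs can cross $2^{\Omega(n)}$ times, and never more than $2^{O(n^2)}$ times (Theorem 5.5). For each fixed $p\ne2$, their values can differ by a nonzero amount as small as $2^{-2^{\Omega(n)}}$. The tensor formulation shows that this order is optimal for integers $p\ge3$, while at $p=2$ a nonzero difference is at least $(4n)^{-n^2}$ (Theorem 5.6). We know of no earlier results of this kind for the criterion. The exponential count in [4] concerns all eigenvalues at one exponent, whereas we follow one eigenvalue as the exponent varies.

Our graphs are built from layers. A small perturbation of the positive eigenfunction cancels to first order when it passes through two layers. For $p\ne2$ a second-order term survives, and we arrange that it performs a prescribed multiplication. Computing with very small numbers through Taylor expansions is a known idea in real complexity theory [13, 14]. Encoding satisfiability in a univariate polynomial of high degree goes back to Plaisted [17]; see also [16]. The main work here is to realize such computations in an undirected unweighted graph, where each layer acts back on the preceding one, and with the exponent as the input.

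Section 2 fixes notation. Section 3 states the simulation theorem and constructs the graphs, and Section 4 analyzes their eigenfunctions. The lower bounds are derived in Section 5, and Section 6 lists open questions.

## 2. Preliminaries

Graphs are finite, simple and unweighted. For $p>1$ put
$$\mathcal E_G(f)=\sum_{\{i,j\}\in E(G)}|f_i+f_j|^p,\qquad \lambda^{(p)}(G)=\max_{f\ne0}\frac{\mathcal E_G(f)}{\sum_i|f_i|^p},\qquad \phi(s)=(1+e^s)^{p-1}.$$
We call two graphs *linearly indistinguishable* if they have the same degree sequence and the same adjacency, Laplacian and signless Laplacian spectra. We write $\|\cdot\|$ for the maximum norm, $\circ$ for the entrywise product, and $\operatorname{osc}v=\max v-\min v$.

We use the Perron–Frobenius theorem in logarithmic coordinates.

**Theorem 2.1** ([7]; [9, Section 4]). *Let $G$ be connected with at least one edge. The system*
$$\sum_{j\sim i}\phi(u_j-u_i)=\lambda\qquad(i\in V(G))\tag{2.1}$$
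*has a solution if and only if $\lambda=\lambda^{(p)}(G)$. The solution is unique up to an additive constant, and the maximizers above are the nonzero multiples of $e^u$. For an arbitrary $u$, the number $\lambda^{(p)}(G)$ lies between the minimum and the maximum over $i$ of the left side of (2.1).*

By uniqueness, the solution is invariant under automorphisms. By uniqueness and compactness, the differences $u_i-u_j$ are continuous in $p$.

The next facts are known; see [8, 9].

**Lemma 2.2.** *The function $\lambda^{(p)}(G)$ is nondecreasing in $p$, and $2^{-p}\lambda^{(p)}(G)$ is nonincreasing. In particular, both are continuous. The value of $\lambda^{(p)}$ on a disjoint union is the maximum over the components, and*
$$\lambda^{(p)}(K_{k+1})=2^{p-1}k,\qquad \lambda^{(p)}(K_{1,k})=k\big(1+k^{-1/(p-1)}\big)^{p-1}.$$

*Proof.* The number $\lambda^{(p)}(G)$ is the maximum of $\sum_{\{i,j\}\in E(G)}(x_i^{1/p}+x_j^{1/p})^p$ over probability vectors $x$. Each term is nondecreasing in $p$. After division by $2^p$ it is a power mean of order $1/p$, hence nonincreasing. The statement on unions is immediate. For the two formulas, apply Theorem 2.1 with $e^u\equiv1$, and with $e^u$ equal to $1$ at the center and $k^{-1/(p-1)}$ at the leaves. ∎

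**Definition 2.3.** Let $r\ge3$. A *step* of width $r$ is a map $S(x)=(Bx)\circ(B'x)$ on $\mathbb R^r$, where $B,B'\in\{0,\pm1\}^{r\times r}$ both have first row $(1,0,\dots,0)$. A *program* of length $\ell$ is a sequence of $\ell$ steps. Apply it to $(1,t,0,\dots,0)$. The second and third coordinates of the result are its *outputs* $F_+(t)$ and $F_-(t)$.

The first coordinate stays equal to $1$. Hence one step can overwrite any other coordinate by zero, by a copy of a coordinate, by a product of two coordinates, or by a sum or difference of two distinct coordinates, while keeping the rest. A computation with boundedly many registers and $\ell$ ring operations is thus a program of bounded width and length $O(\ell)$.

Two steps have special names. In both, $B'$ has ones in its first column and zeros elsewhere. The *copy step* has $B=\mathrm{Id}$, and the *reset step* has $B=\operatorname{diag}(1,1,0,\dots,0)$. Every step satisfies
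$$\|S(x)\|\le r^2\|x\|^2,\qquad \|S(x)-S(x')\|\le2r^2\max(\|x\|,\|x'\|)\,\|x-x'\|.\tag{2.2}$$

## 3. Simulation of arithmetic programs by unweighted graphs

All our lower bounds follow from the next theorem. It is important that $\tau_\ell$ is the same for all programs of length $\ell$.

**Theorem 3.1.** *Let $I\subset(1,\infty)\setminus\{2\}$ be a compact interval, $0<\eta<1$ and $r\ge3$. There are integers $A,D\ge1/\eta$ and continuous functions $\tau_\ell:I\to\mathbb R$, $\ell\ge1$, with $|\tau_\ell(p)-2^p|\le\eta$, such that the following holds. From any program of width $r$ and length $\ell$ one can construct, in time polynomial in $\ell$, graphs $G_+,G_-$ with $O(\ell)$ vertices such that for all $p\in I$:*

*(i) $G_+$ and $G_-$ are connected, linearly indistinguishable, and have maximum degree $(A+1)D$;*

*(ii) $A2^{p-1}+1\le\lambda^{(p)}(G_\pm)/D\le A2^{p-1}+1+\eta$;*

*(iii) $|\lambda^{(p)}(G_+)-\lambda^{(p)}(G_-)|\le2^{-2^\ell}$;*

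*(iv) for either choice of sign, if $|F_\pm(\tau_\ell(p))|\ge2|F_\mp(\tau_\ell(p))|+1$, then $\lambda^{(p)}(G_\pm)>\lambda^{(p)}(G_\mp)$.*

We first encode steps by doubly stochastic matrices. Put
$$R=3r^3,\qquad X=\{1,\dots,R\}\times\{\pm1\}^2,\qquad m=|X|=4R.$$
For $j\le r$ define $E_j\in\mathbb R^X$ by $E_j(i,s,s')=ss'$ if $i=j$, and $0$ otherwise. Let $E$ be the matrix with columns $E_1,\dots,E_r$.

The following padding will make the feedback from later layers equal on all coordinates.

**Lemma 3.2.** *The matrices $B,B'$ of a step can be extended, by appending rows, to $\hat B,\hat B'\in\{0,\pm1\}^{R\times r}$ with $\hat B^T\hat B+\hat B'^T\hat B'=2r^2\,\mathrm{Id}$.*

*Proof.* The entries of $\Sigma=B^TB+B'^TB'$ have absolute value at most $2r$. For each $i<j$, append to $B$ exactly $|\Sigma_{ij}|$ rows with $1$ in position $i$, $-\operatorname{sign}\Sigma_{ij}$ in position $j$, and zeros elsewhere. The sum of the Gram matrices becomes diagonal, with entries at most $2r^2$. Append unit rows until all diagonal entries equal $2r^2$. Each new row increases the trace by at least $1$, so at most $2r^3$ rows are used. Complete both matrices by zero rows. ∎

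To the step we associate the map $T:\mathbb R^r\to\mathbb R^X$ given by
$$(Tx)(i,s,s')=\tfrac12\big(s(\hat Bx)_i+s'(\hat B'x)_i\big).$$
The functions $1,s,s',ss'$ are orthogonal on $\{\pm1\}^2$. Therefore
$$E^T\mathbf 1=T^T\mathbf 1=0,\qquad E^TT=0,\qquad E^TE=4\,\mathrm{Id},\qquad T^TT=2r^2\,\mathrm{Id}.\tag{3.1}$$

The construction has three integer parameters $A$, $D$ and $g_0$. They will be chosen large, in this order, depending only on $I,\eta,r$. We take $D$ divisible by $4m$.

Put $g=\ell+g_0$. Insert $g+1$ reset steps before the program and one copy step after it. This does not change the outputs. Call the resulting steps $S_1,\dots,S_L$, where $L=g+\ell+2$, and let $T_1,\dots,T_L$ be their maps. Put $K=2L+1$ and $H=E_2E_2^T-E_3E_3^T$. For $1\le h\le L$ define
$$P_1=\frac{\mathbf 1\mathbf 1^T}{m},\quad P_{2h}=\frac{\mathbf 1\mathbf 1^T+T_hE^T}{m},\quad P_{2h+1}=Q=\frac{\mathbf 1\mathbf 1^T+EE^T}{m},\quad P_{K+1}=\frac{\mathbf 1\mathbf 1^T\pm H}{m}.$$
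The sign in $P_{K+1}$ is the only difference between $G_+$ and $G_-$. All these matrices are doubly stochastic, and the entries of $DP_k$ are even integers. By (3.1),
$$QP_{2h}=\mathbf 1\mathbf 1^T/m.\tag{3.2}$$

The graph has layers $0,\dots,K$. Layer $k$ consists of *classes* $(k,\alpha)$, $\alpha\in X$, each a copy of $\mathbb Z_N$ with $N=AD+1$. To join two classes, possibly equal, with even *weight* $w$ means to join $\xi$ in one to $\zeta$ in the other whenever $\xi-\zeta\in\{\pm1,\dots,\pm w/2\}$. Each vertex then receives $w$ neighbors. The edges are as follows.

- Any two classes of layer $0$, equal or not, are joined with weight $AD/m$.
- For $1\le k\le K$, the classes $(k,\alpha)$ and $(k-1,\beta)$ are joined with weight $DP_k(\alpha,\beta)$.
- The classes $(K,\alpha)$ and $(K,\beta)$, equal or not, are joined with weight $DP_{K+1}(\alpha,\beta)$.
- In layer $1$, every vertex of the class with $\alpha=(1,1,1)$ gets a new pendant leaf, and the class with $\alpha=(2,1,1)$ is joined to itself with weight $2$.

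The graph has $(K+1)mN+N=O(\ell)$ vertices.

*Proof of (i) in Theorem 3.1.* Vertices of layer $0$ have degree $(A+1)D$. Vertices of the other layers have degree $2D$, plus $1$ or $2$ in the two special classes. Layer $0$ is connected, and every vertex of a later layer has a neighbor in the preceding one. It remains to compare the spectra, which we do by a switching argument of the type in [10, 19].

The reflection $U=\mathrm{Id}-\frac14(E_2-E_3)(E_2-E_3)^T$ exchanges $E_2$ and $E_3$ and fixes every vector orthogonal to both. Let $\hat U$ act as $U\otimes\mathrm{Id}_N$ on layers $K-1$ and $K$, and as the identity elsewhere. It commutes with the degree matrix.

The adjacency block defined by $DP_k$ is $\sum_wY_w\otimes Z_w$. Here $Y_w$ is the zero-one matrix marking the entries of $DP_k$ equal to $w$, and $Z_w$ is the circulant of weight $w$.

The matrix $P_{K-1}$ belongs to the copy step, in which the $i$-th rows of $B$ and $B'$ have disjoint supports for $i=2,3$. So each column of $Y_w$, restricted to $\{i\}\times\{\pm1\}^2$, depends on at most one of the two signs. It is therefore orthogonal to $E_i$, and $UY_w=Y_w$.

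For $P_K$ and $P_{K+1}$, let $M$ be $EE^T$ and $\pm H$ respectively. Its entries lie in $\{0,\pm1\}$. Thus $Y_w$ is a linear combination of $\mathbf 1\mathbf 1^T$, $M$ and $M\circ M$, with coefficients depending only on $w$. Conjugation by $U$ fixes $\mathbf 1\mathbf 1^T$, $EE^T$ and $M\circ M$, and sends $H$ to $-H$. Hence $\hat U$ conjugates the adjacency matrix of $G_+$ to that of $G_-$. ∎

## 4. Analysis of the positive eigenfunction

In this section $G$ is $G_+$ or $G_-$, and $p\in I$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $I,\eta,r$. In particular, they are independent of $D$, $g_0$, $\ell$, $p$ and the program. The notation $o(1)$ refers to $D\to\infty$ and is uniform in the other data.

Write $\lambda=\lambda^{(p)}(G)=D\Lambda$, and let $u$ solve (2.1). The simultaneous cyclic shift of all classes is an automorphism, and so is any permutation of the classes of layer $0$. Thus $u$ has a single value $u_k(\alpha)$ on the class $(k,\alpha)$, and we normalize $u_0\equiv0$.

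By (2.1) at a leaf, the leaf contributes
$$\chi=\big(1-\lambda^{-1/(p-1)}\big)^{1-p}$$
to the equation of its neighbor. Define $\kappa\in\mathbb R^X$ by $\kappa(1,1,1)=\chi/D$, $\kappa(2,1,1)=2^p/D$, and $\kappa=0$ elsewhere. With the convention $u_{K+1}=u_K$, the system (2.1) becomes
$$A2^{p-1}+\frac1m\sum_\beta\phi(u_1(\beta))=\Lambda\tag{4.1}$$
and, for $1\le k\le K$,
$$\sum_\beta P_k(\alpha,\beta)\,\phi\big(u_{k-1}(\beta)-u_k(\alpha)\big)+\sum_\beta P_{k+1}(\beta,\alpha)\,\phi\big(u_{k+1}(\beta)-u_k(\alpha)\big)+\mathbf 1_{k=1}\,\kappa(\alpha)=\Lambda.\tag{4.2}$$
Let $\mu_k$ be the mean of $u_k$, and put
$$v_k=u_k-\mu_k,\qquad \omega_k=\operatorname{osc}u_k,\qquad d_k=\mu_{k-1}-\mu_k.$$

**Lemma 4.1.** *If $A$ and then $D$ are large enough, Theorem 3.1(ii) holds, and*
$$\omega_{K+1}=\omega_K\le\dots\le\omega_1=O(1/D).$$
*Moreover, $c\le d_k\le C$ and $d_k\ge d_{k+1}-O(1/D)$ for $1\le k\le K$.*

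*Proof.* Fix $A\ge\max(3,1/\eta)$ so large that $\phi(s)\ge(A-1)2^{p-1}$ implies $\phi(-s)\le1+\eta$ for all $p\in I$. By (4.1), $\Lambda>A2^{p-1}+1$. Hence $\chi=1+o(1)$ and $\|\kappa\|=O(1/D)$.

Define $\delta_{K+1}=0$ and $\phi(\delta_k)=\Lambda-\phi(-\delta_{k+1})$ for $k=K,\dots,1$. Inductively, $\phi(\delta_k)\ge(A-1)2^{p-1}+1$, so $\delta_k$ is well defined and $\delta_k\ge c$. The map $\delta_{k+1}\mapsto\delta_k$ is increasing and $\delta_K>\delta_{K+1}$. Thus $\delta_k\ge\delta_{k+1}$ for all $k$.

We claim that
$$\max u_{k-1}-\max u_k\ \ge\ \delta_k\ \ge\ \min u_{k-1}-\min u_k\qquad(2\le k\le K+1).$$
This is trivial for $k=K+1$. Assume it for $k+1$, and evaluate (4.2) where $u_k$ is largest. We obtain
$$\Lambda\le\phi(\max u_{k-1}-\max u_k)+\phi(-\delta_{k+1}),$$
which is the first inequality. The second follows in the same way at a minimum. Consequently $\omega_k\le\omega_{k-1}$ and $|d_k-\delta_k|\le\omega_{k-1}$ for $k\ge2$.

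For $k=1$ the same argument gives
$$\phi(\delta_1)-\|\kappa\|\le\phi(-u_1(\alpha))\le\phi(\delta_1)\qquad(\alpha\in X).$$
When $\|\kappa\|\le1$, the choice of $A$ yields $\phi(u_1(\alpha))\le1+\eta$, and (4.1) proves (ii). Therefore $\delta_k\le C$, and the last display gives $u_1=-\delta_1+O(1/D)$. The remaining assertions follow. ∎

The state of the computation after $h$ steps is stored in layer $2h+1$. For $0\le h\le L$ put
$$x^{(h)}=\tfrac14E^Tv_{2h+1}\in\mathbb R^r,\qquad \varepsilon_h=\omega_{2h+1}.$$
The next lemma is the only place where $p\neq2$ is used.

**Lemma 4.2.** *For large $D$ there are numbers $\gamma_h$ with $c\le|\gamma_h|\le C$ such that*
$$x^{(0)}=\frac{\gamma_0}{D}\big((1,2^p,0,\dots,0)+o(1)\big)\tag{4.3}$$
*and, for $1\le h\le L$,*
$$\varepsilon_h=O(\varepsilon_{h-1}^2),\qquad v_{2h+1}=Ex^{(h)}+O(\varepsilon_{h-1}^3),\qquad M_hx^{(h)}=\gamma_hS_h(x^{(h-1)})+O(\varepsilon_{h-1}^3).\tag{4.4}$$
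*Here $M_h=\mathrm{Id}$ for $h<L$, and $M_L=\operatorname{diag}(1,1-\nu,1+\nu,1,\dots,1)$ with $|\nu|\le1/40$.*

*Proof.* Put $a_k=\phi'(d_k)$, $b_k=\phi'(-d_{k+1})$ and $\theta_k=a_k/(a_k+b_k)$. By Lemma 4.1, $a_k,b_k\in[c,C]$ and $\theta_k\in[c,1-c]$. Also put
$$\sigma(s)=\frac{e^s}{1+e^s},\qquad \psi=\frac{\phi''}{\phi'}=1+(p-2)\sigma.$$
Products of functions on $X$ are pointwise, and $\equiv$ denotes equality up to a constant function. For $2\le k\le K$, Taylor expansion of (4.2) gives
$$\begin{aligned}v_k\equiv{}&\theta_kP_kv_{k-1}+(1-\theta_k)P_{k+1}^Tv_{k+1}\\&+\tfrac12\theta_k\psi(d_k)\big(P_k(v_{k-1}^2)-2v_kP_kv_{k-1}+v_k^2\big)\\&+\tfrac12(1-\theta_k)\psi(-d_{k+1})\big(P_{k+1}^T(v_{k+1}^2)-2v_kP_{k+1}^Tv_{k+1}+v_k^2\big)+O(\omega_{k-1}^3).\end{aligned}\tag{4.5}$$
The linear terms have mean zero, so
$$v_k=\theta_kP_kv_{k-1}+(1-\theta_k)P_{k+1}^Tv_{k+1}+O(\omega_{k-1}^2).\tag{4.6}$$

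*First order.* Let $k=2h$, $\varepsilon=\varepsilon_{h-1}$, $\theta=\theta_k$ and $\theta'=\theta_{k+1}$. By (3.2) and (4.6),
$$Qv_k=(1-\theta)Q^2v_{k+1}+O(\varepsilon^2).$$
Insert this in (4.6) for $k+1$. Stochastic matrices do not increase oscillation, so
$$\omega_{k+1}\le\theta'(1-\theta)\omega_{k+1}+(1-\theta')\omega_{k+2}+O(\varepsilon^2).$$
Since $\omega_{k+2}\le\omega_{k+1}$, we get $\theta\theta'\omega_{k+1}=O(\varepsilon^2)$. This is the first assertion of (4.4). Now (4.6) gives
$$v_k=\theta q+O(\varepsilon^2),\qquad q:=P_kv_{k-1}=T_hx^{(h-1)}/R.\tag{4.7}$$

*Feedback from the next layer.* For $0\le h\le L$ we have
$$P_{2h+2}^Tv_{2h+2}=EV_hx^{(h)}+O(\varepsilon_h^2),\tag{4.8}$$
where
$$V_h=\theta_{2h+2}\frac{r^2}{2R^2}\,\mathrm{Id}\quad(h<L),\qquad V_L=\pm\frac1R\operatorname{diag}(0,1,-1,0,\dots,0).$$
For $h<L$ this follows from (4.7) for step $h+1$ and from $T_{h+1}^TT_{h+1}=2r^2\,\mathrm{Id}$. For $h=L$ it follows from the definition of $P_{K+1}$.

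*Second order.* Apply $Q$ to (4.5), and use (3.2), (4.7) and $v_{k+1}=O(\varepsilon^2)$. This gives
$$Qv_k\equiv(1-\theta)Q^2v_{k+1}+\frac{\theta^2}{2}\big((\theta-2)\psi(d_k)+(1-\theta)\psi(-d_{k+1})\big)Q(q^2)+O(\varepsilon^3).$$
Equation (4.5) for $k+1$, together with (4.8), gives
$$v_{k+1}\equiv\theta'Qv_k+(1-\theta')EV_hx^{(h)}+\frac{\theta'\theta^2}{2}\psi(d_{k+1})Q(q^2)+O(\varepsilon^3).$$
By the definitions of $Q$ and $T_h$,
$$Q^2v_{k+1}=\frac{Ex^{(h)}}{R^2},\qquad Q(q^2)\equiv\frac{ES_h(x^{(h-1)})}{2R^3}.$$
We combine these relations and compare means to remove the additive constant:
$$v_{k+1}=E\Big(\frac{\theta'(1-\theta)}{R^2}x^{(h)}+(1-\theta')V_hx^{(h)}+\frac{\theta'\theta^2\Gamma}{4R^3}S_h(x^{(h-1)})\Big)+O(\varepsilon^3).\tag{4.9}$$
Here
$$\begin{aligned}\Gamma&=\psi(d_{k+1})+(\theta-2)\psi(d_k)+(1-\theta)\psi(-d_{k+1})\\&=(2-p)\Big[\big(\sigma(d_k)-\sigma(d_{k+1})\big)+(1-\theta)\big(\sigma(d_k)-\sigma(-d_{k+1})\big)\Big].\end{aligned}$$
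By Lemma 4.1, the first term in the square bracket is at least $-O(1/D)$ and the second is at least $c$. Since $2\notin I$, we have $c\le|\Gamma|\le C$ for large $D$.

Applying $\frac14E^T$ to (4.9) shows that the vector in large parentheses equals $x^{(h)}+O(\varepsilon^3)$. This proves the second assertion of (4.4). For the third, move the terms in $x^{(h)}$ to one side and divide by the first diagonal entry of their coefficient matrix. The bound on $\nu$ holds because $2/R<1/40$.

*The input.* Expanding (4.2) for $k=1$ gives
$$(a_1+b_1)v_1\equiv b_1P_2^Tv_2+\kappa+O(D^{-2}).$$
Apply $\frac14E^T$ and use (4.8). Since $\frac14E^T\kappa=\frac1{4D}(\chi,2^p,0,\dots,0)$ and $\chi=1+o(1)$, we obtain (4.3). ∎

The factors $\gamma_h$ disappear when we divide by the first coordinate. Put $z_h=x_1^{(h)}$ and, if $z_h\ne0$, put $y^{(h)}=M_hx^{(h)}/z_h$, where $M_0=\mathrm{Id}$. Call $h$ *regular* if
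$$z_h\ne0\quad\text{and}\quad\varepsilon_h\le C_0|z_h|\,\|y^{(h)}\|.$$
By (4.3) and Lemma 4.1, we can fix $C_0\ge3$ so that $0$ is regular for all large $D$.

**Lemma 4.3.** *There is a constant $C_1$ with the following property. If $1\le h\le L$, the index $h-1$ is regular, and $\Theta:=C_1\|y^{(h-1)}\|^4\varepsilon_{h-1}\le1$, then $h$ is regular and $\|y^{(h)}-S_h(y^{(h-1)})\|\le\Theta$.*

*Proof.* Let $Y=\|y^{(h-1)}\|\ge1$. Regularity gives $\varepsilon_{h-1}^3=O(z_{h-1}^2Y^2\varepsilon_{h-1})$. By (4.4),
$$M_hx^{(h)}=\gamma_hz_{h-1}^2\big(S_h(y^{(h-1)})+O(Y^2\varepsilon_{h-1})\big).$$
The first coordinate is $z_h=\gamma_hz_{h-1}^2(1+O(Y^2\varepsilon_{h-1}))$, which is nonzero if $C_1$ is large. Dividing by it and using (2.2) gives the error bound. Finally, for large $C_1$, (4.4) gives
$$\varepsilon_h\le2\|x^{(h)}\|+O(|z_h|Y^2\varepsilon_{h-1})\le3|z_h|\,\|y^{(h)}\|.\qquad∎$$

For large $D$, the first assertion of (4.4) implies
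$$\varepsilon_h\le2^{1-2^h}\varepsilon_0\le2^{-2^h},\qquad \sum_h\varepsilon_h=O(1/D).\tag{4.10}$$
Let $A_0=2+\max_{p\in I}2^p$. On vectors with first coordinate $1$, a reset step keeps the first two coordinates and clears the others. Starting from (4.3), apply Lemma 4.3 inductively. The errors are summable by (4.10). For large $D$, it follows that every $h\le g$ is regular with $\|y^{(h)}\|\le A_0$, and that
$$|y_2^{(g)}-2^p|\le\eta,\qquad y_j^{(g)}=O(\varepsilon_{g-1})\quad(j\ge3).\tag{4.11}$$
We now fix such a $D\ge1/\eta$ and allow constants to depend on it.

Let $\tilde G$ be the graph $G_+$ of the program consisting of $\ell$ copy steps, and mark its quantities by tildes. Define
$$\tau_\ell(p)=\tilde y_2^{(g)}.$$
This function is continuous, and $|\tau_\ell(p)-2^p|\le\eta$ by (4.11). Put $\rho=2^{-2^{g-2}}$, so that $\varepsilon_h,\tilde\varepsilon_h\le\rho^2$ for $h\ge g-1$. We next show that all programs of length $\ell$ receive almost the same input.

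**Lemma 4.4.** *If $g_0$ is large, then $|\lambda-\tilde\lambda|\le\rho$ and $\|y^{(g)}-(1,\tau_\ell(p),0,\dots,0)\|\le\rho$.*

*Proof.* Put $\varepsilon=\tilde\varepsilon_{g+1}$. The graphs $G$ and $\tilde G$ have the same vertex set and the same matrices $P_k$ for $k\le2g+3$. The remaining matrices are doubly stochastic, and $\operatorname{osc}\tilde u_k\le\varepsilon$ for $k\ge2g+3$. So inserting $\tilde u$ in the left side of (2.1) for $G$ gives $\tilde\lambda+O(\varepsilon)$ at every vertex. Theorem 2.1 yields $\lambda-\tilde\lambda=O(\varepsilon)$, and hence $\chi-\tilde\chi=O(\varepsilon)$.

Regard $u-\tilde u$ as a function on the classes, and let $\Omega=\max(u-\tilde u)-(u-\tilde u)\ge0$. Subtract the two systems and use the mean value theorem. For every class $\mathsf a$ we obtain
$$\sum_{\mathsf b}c_{\mathsf{ab}}\big(\Omega(\mathsf b)-\Omega(\mathsf a)\big)=O(\varepsilon).$$
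The sum runs over the at most $3m$ classes joined to $\mathsf a$ with positive weight, and $c\le c_{\mathsf{ab}}\le C$ by Lemma 4.1. Since $\Omega\ge0$, it follows that $\Omega(\mathsf b)\le C(\Omega(\mathsf a)+\varepsilon)$ for each such $\mathsf b$.

The function $\Omega$ vanishes at some class, and any two classes are at distance at most $2K$. Enlarging $C$, we get $\max\Omega\le C^K\varepsilon$, and so $\|x^{(g)}-\tilde x^{(g)}\|\le C^K\varepsilon$. By (4.4) and regularity, $\varepsilon=O(\tilde\varepsilon_g^2)=O(\tilde\varepsilon_g|\tilde z_g|)$. Therefore
$$\|y^{(g)}-\tilde y^{(g)}\|\le(1+A_0)\frac{\|x^{(g)}-\tilde x^{(g)}\|}{|\tilde z_g|}=O(C^K\rho^2).$$
Since $K\le4g+1$ for $g_0\ge2$, we have $C^K\rho\to0$ as $g_0\to\infty$, uniformly in $\ell$. Together with (4.11), this proves the lemma. ∎

*Proof of (iii) and (iv) in Theorem 3.1.* Lemma 4.4 applies to both $G_+$ and $G_-$. It gives (iii), because $2\rho\le2^{-2^\ell}$ for $g_0\ge3$.

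For (iv), consider the exact computation
$$\bar y^{(0)}=(1,\tau_\ell(p),0,\dots,0),\qquad \bar y^{(j)}=S_{g+j}(\bar y^{(j-1)})\quad(1\le j\le\ell+2).$$
Put $Z_j=(A_0r^2)^{2^j}$. By (2.2) and induction, $r^2(\|\bar y^{(j)}\|+1)\le Z_j$. For large $g_0$ we have $Z_{\ell+2}\le\rho^{-1/10}$.

We claim that $g+j$ is regular and that
$$\|y^{(g+j)}-\bar y^{(j)}\|\le Z_j^2\rho\qquad(0\le j\le\ell+2).$$
For $j=0$ this has been shown. If it holds for $j$, then $r^2\|y^{(g+j)}\|\le Z_j$. So Lemma 4.3 applies with $\Theta\le C_1Z_j^4\rho^2\le\rho$. By (2.2), the next error is at most $\rho+2Z_j^3\rho\le Z_{j+1}^2\rho$. This proves the claim.

In particular, $y_2^{(L)}$ and $y_3^{(L)}$ are within $1/10$ of $F_+=F_+(\tau_\ell(p))$ and $F_-=F_-(\tau_\ell(p))$. Regularity also gives $\varepsilon_L^3=O(\rho z_L^2)$.

Suppose $|F_+|\ge2|F_-|+1$, and take $G=G_-$. Writing $x=x^{(L)}$, we have
$$\frac{|x_2|-|x_3|}{|z_L|}\ge\frac{40}{41}\Big(2|F_-|+\frac9{10}\Big)-\frac{40}{39}\Big(|F_-|+\frac1{10}\Big)\ge\frac12.$$
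Thus $x_2^2-x_3^2\ge z_L^2/4$. The two graphs differ only inside layer $K$, so for $f=e^u$,
$$\mathcal E_{G_+}(f)-\mathcal E_{G_-}(f)=\frac{ND}{m}e^{p\mu_K}\sum_{\alpha,\beta}H(\alpha,\beta)\big(e^{v_K(\alpha)}+e^{v_K(\beta)}\big)^p.$$
Expand the summand to second order. Since $H$ is symmetric and $H\mathbf 1=0$, the terms depending on at most one of $\alpha,\beta$ cancel. The sum therefore equals
$$p(p-1)2^{p-2}\,v_K^THv_K+O(\varepsilon_L^3)=p(p-1)2^{p+2}(x_2^2-x_3^2)+O(\rho z_L^2),$$
which is positive for large $g_0$. As $f$ is a maximizer for $G_-$, we conclude that $\lambda^{(p)}(G_+)>\lambda^{(p)}(G_-)$.

If $|F_-|\ge2|F_+|+1$, take $G=G_+$ instead. The same sum is then negative, and the opposite inequality follows. ∎

## 5. Application

Fix a nonempty open interval $J\subset(1,\infty)$. Choose $p_0<p_0'<p_1'<p_1$ in $J$ such that $I=[p_0,p_1]$ does not contain $2$, and put $I'=[p_0',p_1']$. Choose positive integers $a,b$ with $a2^{p_0'}-b\le-3$ and $a2^{p_1'}-b\ge3$. Finally, take $0<\eta<1/a$ so small that
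$$(1+\eta)2^{p_1'-p_1}+2^{p_1}\eta<1,\qquad (2^{p_0-1}+3\eta)\big(1+\eta^{1/(p_1-1)}\big)^{p_1-1}<2^{p_0'-1}.\tag{5.1}$$

We apply Theorem 3.1 with these data and with a fixed width $r$ large enough for all programs below. Each program first replaces its input $\tau$ by $t=a\tau-b$, and we describe its outputs as polynomials in $t$. They are thus evaluated at $t_\ell(p)=a\tau_\ell(p)-b$. This continuous function satisfies $t_\ell(p_0')\le-2$ and $t_\ell(p_1')\ge2$, so it takes every value in $[-2,2]$ on $I'$.

A star and a clique remove all witnesses outside $I$. Put
$$k_0=\lceil D(A2^{p_0-1}+2)\rceil,\qquad k_1=AD+\lceil(1+\eta)2^{1-p_1}D\rceil,\qquad G^*=G_-\sqcup K_{1,k_0}\sqcup K_{k_1+1}.$$

**Lemma 5.1.** $W(G_+,G_-)\cap I'\ \subset\ W(G_+,G^*)\ \subset\ W(G_+,G_-)\cap I$.

*Proof.* We use Lemma 2.2 and Theorem 3.1(ii). For $p\le p_0$,
$$\lambda^{(p)}(G_+)\le\lambda^{(p_0)}(G_+)\le k_0\le\lambda^{(p)}(K_{1,k_0}).$$
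For $p\ge p_1$,
$$\lambda^{(p)}(G_+)\le2^{p-p_1}\lambda^{(p_1)}(G_+)\le2^{p-1}k_1=\lambda^{(p)}(K_{k_1+1}).$$
This proves the second inclusion.

Now let $p\in I'$. We have $1/D\le\eta$ and $1/\eta\le k_0\le AD(2^{p_0-1}+3\eta)$. Hence (5.1) gives
$$\lambda^{(p)}(K_{k_1+1})<D(A2^{p-1}+1),\qquad \lambda^{(p)}(K_{1,k_0})<AD2^{p-1}.$$
So $\lambda^{(p)}(G^*)=\lambda^{(p)}(G_-)$, which proves the first inclusion. ∎

**Theorem 5.2.** *For every $J$ there is $\Delta$ such that it is NP-hard to decide whether $W(G',G)\ne\emptyset$ for graphs of maximum degree at most $\Delta$. This holds even if $G'$ is connected, $G$ has three components, and $W(G',G)\subset J$ is promised. For the interval $I$ above, deciding whether $W(G',G)\cap I\neq\emptyset$ is NP-hard for connected, linearly indistinguishable graphs of maximum degree at most $\Delta$.*

*Proof.* Take a 3-CNF formula with $k$ variables and $s\ge1$ clauses. Define
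$$q_1=t,\qquad q_{i+1}=60s\,(q_i^2-1).$$
Assign the polynomial $(1-q_i)^2$ to the $i$-th variable and $(1+q_i)^2$ to its negation. Let $\Psi(t)$ be the sum, over the clauses, of the product of the three assigned polynomials. By recomputing $q_i$ from $t$ whenever it is needed, we obtain a program of bounded width and length $O(ks)$ with outputs $F_+=2$ and $F_-=5\Psi$.

Suppose that the formula is unsatisfiable. For real $t$, declare the $i$-th variable true when $q_i(t)>0$. Some clause is violated, and each of its three factors is at least $1$. So $\Psi\ge1$ on $\mathbb R$, and Theorem 3.1(iv) gives $W(G_+,G_-)\cap I=\emptyset$.

Suppose instead that $\varsigma\in\{\pm1\}^k$ is a satisfying assignment, where $+1$ means true. Define backwards
$$q_k=\varsigma_k,\qquad q_i=\varsigma_i\sqrt{1+q_{i+1}/(60s)}.$$
Inductively $|q_i-\varsigma_i|\le1/(30s)$. At $t=q_1\in[-2,2]$, each clause therefore contributes at most $81/(30s)^2$, so $\Psi(t)<1/10$. This value of $t$ equals $t_\ell(p)$ for some $p\in I'$. By Theorem 3.1(iv), $p\in W(G_+,G_-)$.

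The pair $(G_+,G_-)$ proves the last assertion. By Lemma 5.1, the pair $(G_+,G^*)$ proves the others. ∎

The next lower bound needs no complexity assumption.

**Theorem 5.3.** *For every $J$ there are $\Delta$ and $c>0$ such that the following holds for all large $n$. There are at least $2^{cn}$ pairs $(G',G)$ of graphs with at most $n$ vertices and maximum degree at most $\Delta$ whose witness sets are nonempty, pairwise disjoint and contained in $J$. In each pair $G'$ is connected, $G$ has three components, and*
$$0<\sup_{p>1}\big(\lambda^{(p)}(G')-\lambda^{(p)}(G)\big)\le2^{-2^{cn}}.$$

*Proof.* For $0\le i<2^j$, take the outputs $F_+=1$ and $F_-=9(2^jt-i)$. Horner's rule in base $2$ computes them in bounded width and length $O(j)$. Pad these programs by copy steps to a common length $\ell$ with $j\le\ell=O(j)$, so that they share the function $t_\ell$.

Let $W_i$ be the witness set of the $i$-th pair $(G_+,G^*)$. By Theorem 3.1(iv) and Lemma 5.1,
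$$\emptyset\ne\{p\in I':2^jt_\ell(p)=i\}\ \subset\ W_i\ \subset\ \{p\in I:|2^jt_\ell(p)-i|<1/3\}.$$
So the sets $W_i$ are nonempty and disjoint. On $W_i$ the margin is at most $2^{-2^j}$ by Theorem 3.1(iii). The graphs have $O(j)$ vertices, so we may take $j=\lceil cn\rceil$ for a small $c>0$. ∎

Thus a list of exponents that meets all nonempty witness sets in this class of graphs has at least $2^{cn}$ elements in $J$. The class contains only $2^{O(n\log n)}$ pairs, so the bound is optimal up to a logarithmic factor in the exponent. Witness sets are open by Lemma 2.2, and $J$ is arbitrary, so we also obtain the following.

**Corollary 5.4.** *A set of exponents meets every nonempty witness set if and only if it is dense in $(1,\infty)$.*

We now turn to connected graphs. A function *changes sign $k$ times* if it takes nonzero values of alternating signs at $k+1$ increasing points.

**Theorem 5.5.** *For every $J$ there are $\Delta$ and $c>0$ such that, for all large $n$, there are connected, linearly indistinguishable graphs $G',G$ with at most $n$ vertices and maximum degree at most $\Delta$ for which $\lambda^{(p)}(G')-\lambda^{(p)}(G)$ changes sign at least $2^{cn}$ times in $J$. For any two connected graphs with at most $n$ vertices and maximum degree at most $\Delta$, the number of sign changes in $(1,\infty)$ is at most $2^{O(\Delta^2n^2)}$.*

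*Proof.* Let $q_0=t$ and $q_{i+1}=q_i^2-2$, so that $q_j(2\cos\vartheta)=2\cos(2^j\vartheta)$. Take $F_\pm=2\pm q_j$, which needs length $O(j)$. At the $2^j+1$ points $2\cos(i\pi/2^j)$, the pair $(F_+,F_-)$ alternates between $(4,0)$ and $(0,4)$. For each point, choose the smallest $p\in I'$ at which $t_\ell$ takes that value. These exponents have the same order as the points. By Theorem 3.1(iv), the pair $(G_+,G_-)$ has at least $2^j$ sign changes, and it has $O(j)$ vertices.

For the upper bound we use Khovanskii's theorem [12] in the following form; see [6]. Consider a system of equations on $\mathbb R^k$ given by Pfaffian functions with a common chain of order $O(k)$ and bounded degrees. Its solution set has at most $2^{O(k^2)}$ connected components. The theorem is applied in a similar way in [4].

Write $p=1+e^s$, and impose for both graphs, with common $s$ and $\lambda$, the equations
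$$e^{z_{ij}}=1+e^{u_j-u_i}\quad(i\sim j),\qquad \sum_{j\sim i}\exp(e^sz_{ij})=\lambda.$$
There are $O(\Delta n)$ variables. The functions $e^s$, $e^{u_j-u_i}$, $e^{z_{ij}}$ and $\exp(e^sz_{ij})$ form a chain of order $O(\Delta n)$ and degree at most $3$. By Theorem 2.1, the solution set maps continuously onto the set of exponents where the two eigenvalues agree. That set therefore has at most $2^{O(\Delta^2n^2)}$ components, which bounds the number of sign changes. ∎

Finally, we consider the precision needed at a single exponent.

**Theorem 5.6.** *For every $p>1$ with $p\ne2$ there are $\Delta$ and $c>0$ such that, for all large $n$, some connected graphs $G',G$ with at most $n$ vertices and maximum degree at most $\Delta$ satisfy*
$$0<\lambda^{(p)}(G')-\lambda^{(p)}(G)\le2^{-2^{cn}}.$$
*If $p\ge2$ is an integer, then for any two graphs with at most $n$ vertices a positive difference is at least $(2^pn)^{-n^2(p-1)^{2n-2}}$.*

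*Proof.* For the first assertion, apply Theorem 3.1 on a compact interval that contains $p$ and avoids $2$. Use a program of length $\lceil cn\rceil$ with $F_+=1$ and $F_-=0$.

Now let $p\ge2$ be an integer. A nonnegative maximizer solves the polynomial system
$$\lambda f_i^{p-1}-\sum_{j\sim i}(f_i+f_j)^{p-1}=0$$
with $\lambda=\lambda^{(p)}(G)$. This is a tensor eigenproblem, as in [9, Proposition 3.1]. Its resultant is a monic integer polynomial in $\lambda$ of degree at most $d=n(p-1)^{n-1}$, whose roots are the values admitting a nonzero complex solution [18]. Looking at a coordinate of largest modulus shows that all roots have modulus at most $2^{p-1}n$.

A nonzero difference is therefore an algebraic integer of degree at most $d^2$ whose conjugates have modulus at most $2^pn$. The product of the conjugates is a nonzero integer, and the bound follows. ∎

## 6. Further remarks

Our results do not conflict with the good numerical behavior reported in [9]. They concern exact comparison in the worst case, and our degree bounds are large constants. They do show that an implementation which separates numerical enclosures of the two eigenvalues can need exponentially many digits, however the exponent is chosen.

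The estimates of Section 4 are not uniform as $p$ approaches $1$, $2$ or $\infty$. This is why we added two components in Lemma 5.1.

**Question 6.1.** Is it NP-hard to decide whether $W(G',G)\ne\emptyset$ when both graphs are connected and $p$ ranges over all of $(1,\infty)$?

The two bounds in Theorem 5.5 also leave a gap.

**Question 6.2.** Is the number of sign changes at most $2^{O(n)}$ for connected graphs of bounded degree? Can it be exponential for trees?
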